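\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\ax}{\mathfrak{A}}
\newcommand{\dax}{\mathfrak{A}^{\rightrightarrows}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\front}{\mathsf{front}}
\newcommand{\back}{\mathsf{back}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sB}{\mathsf{B}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\hgt}{ht}
\newcommand{\opt}{\mathrm{opt}}

\title{Finite Free Models Using the Chase,\\ Without Egd Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
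Meyers, Spivak and Wisnesky proved that a fair chase of a cartesian theory
reaches a finite free model whenever there is one, provided that the
equality-generating dependencies (egds) are repeatedly run to saturation.
For finite theories and inputs, we strengthen this theorem in two directions.
First, we replace saturation by a weaker counting condition, which determines
exactly the fixed schedules of parallel steps that are complete for cartesian
theories. One such schedule uses at most four times as many steps as the
shortest terminating chase sequence. No strategy that sees only which kinds of
dependency are violated has a smaller factor, and the saturating algorithm has
no finite factor. Second, we remove the cartesian hypothesis, at the price of
a linear-size translation and a stopping test. For any regular theory, a fair
chase of the translation passes the test if and only if a finite free model
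exists, and the test returns that model. It computes no cores and, for a fixed
theory, takes time polynomial in the size of the chase so far.
\end{abstract}

\noindent\textbf{Keywords}\quad The chase $\cdot$ Free models $\cdot$
Cartesian theories $\cdot$ Regular logic $\cdot$ Left Kan extensions $\cdot$
Fairness

\section{Introduction}

A \emph{free model} of a theory is the most general way of completing given
data so that the axioms hold. Finitely presented algebras, coset tables and
left Kan extensions of set-valued functors are all free models. Their
finiteness is undecidable, so the most one can ask of a procedure is that it
be \emph{complete}: it should return the free model whenever a finite one
exists.

The \emph{chase}~\cite{DNR} repairs violated axioms one batch at a time. It
adds elements and facts for tuple-generating dependencies (tgds), and it
merges elements for equality-generating dependencies (egds). In this paper we
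study how much merging is needed for completeness, how many steps a complete
chase takes, and what can be done when existential witnesses need not be
unique. Signatures, theories and input instances are finite throughout.

\subsection{Motivation}

Our starting point is the completeness theorem of Meyers, Spivak and
Wisnesky~\cite[Section~3.2]{MSW}. Suppose that a cartesian theory has a finite
weakly free model on $I_0$. Their theorem says that a fair parallel chase
sequence $I_0\to I_1\to\cdots$, each step of which fires an active trigger,
terminates if
\begin{equation}\label{sat}
\text{for each $n$, some $I_m$ with $m\ge n$ satisfies every egd.}\tag{Sat}
\end{equation}
Their algorithm~\cite[Algorithm~1]{MSW}, which we call the \emph{saturating
algorithm}, enforces~\eqref{sat} by following each parallel tgd step with
parallel egd steps until no egd is violated.

Condition~\eqref{sat} cannot simply be deleted (Section~\ref{running}), but
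enforcing it can take arbitrarily many steps on inputs that another chase
sequence finishes in three (Example~\ref{slow}). The theorem also gives no
bound on the length of the chase. Finally, it depends on how the theory is
written: a regular theory equivalent to a cartesian one can have a finite free
model and no terminating chase sequence at all (Example~\ref{nochase}). We
address each of these points.

\subsection{Related Work}

The earlier completeness results known to us are of two kinds.
\begin{enumerate}
\item Some assume saturation. The theorem of~\cite{MSW} generalizes one of
Bush, Leeming and Walters~\cite[Theorem~6.1]{BLW} for left Kan extensions,
which also assumes~\eqref{sat}. The corresponding requirement on coincidences
is part of the definition of Todd--Coxeter enumeration for monoids
in~\cite[Definition~3.3]{CMST}. It reappears as \emph{EGD-fairness} in the
theorem of Suciu, Wang and Zhang~\cite[Theorem~30]{SWZ} relating equality
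saturation to the chase. Bidlingmaier~\cite[Section~2.3]{Bid} shows that
firing all rules at once can diverge although the free model is finite, and
his remedy is again an inner saturation loop.
\item Others compute cores. The core chase of Deutsch, Nash and
Remmel~\cite{DNR} is complete for finite universal models of regular theories,
and a variant is complete for finite weakly free
models~\cite[Appendix]{MSW}. Both take a core at every step, and even
recognizing cores is coNP-complete~\cite{HN}.
\end{enumerate}
As for the number of steps, it is known that the breadth-first standard chase
need not be optimal and may diverge when a short terminating sequence
exists~\cite{DLMU}. We know of no earlier constant-factor guarantee for
cartesian theories.

Two ideas in our proofs are borrowed. Embedding the finite free model in a
stage of the chase, and then absorbing the other elements by induction, is the
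method of~\cite{MSW}; we add an account of the rate at which absorption
happens while new elements are still being created. Cutting an initial object
out of a weakly initial one by an equalizer goes back to Freyd
(see~\cite[Section~V.6]{ML}), and our marked elements are a form of Isbell's
dominions~\cite{Isb}.

\subsection{Contributions}

In this paper, we:
\begin{itemize}
\item prove that a fair standard or parallel chase of a cartesian theory is
complete once its passes over the egds outpace the nesting depth of its
elements, a condition implied by~\eqref{sat} (Theorem~\ref{main}); and,
\item characterize the fixed schedules of tgd steps, egd steps and combined
steps that are complete for cartesian theories (Theorem~\ref{schedules}); and,
\item give a schedule that, on cartesian theories, is within a factor $4$ of
the shortest terminating parallel chase sequence, and prove that $4$ is
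optimal among strategies that see only which kinds of trigger are active
(Theorem~\ref{four}); and,
\item deduce that, for a fixed functor from a finitely presented category to a
finite one, this schedule computes left Kan extensions in a bounded number of
parallel steps, whereas the saturating algorithm can need linearly many
(Corollary~\ref{kan}); and,
\item show that finite free models of arbitrary regular theories are computed
by any fair chase of a translated theory, together with a stopping test that
is polynomial for each fixed theory (Theorem~\ref{regular}).
\end{itemize}

\subsection{Outline}

We finish this section by reviewing the chase. Section~\ref{inside} introduces
a running example and the depth of a free model. Section~\ref{cartesian}
treats cartesian theories and left Kan extensions, and Section~\ref{reg}
treats regular theories. Section~\ref{conclusion} discusses the limits of the
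results.

\subsection{Review of the Chase}

We follow the terminology of~\cite{MSW}. A \emph{signature} $\sigma$ has sorts
and sorted relation symbols. An \emph{instance} interprets these as sets and
relations, and a \emph{morphism} is a sorted map preserving the relations.
There are no constants, so any two elements of one sort may be merged.

\begin{definition}
Let $\phi$ be a conjunction of atoms. A \emph{tgd} is a sentence
$\phi(\bar x)\Rightarrow\exists\bar y.\,\psi(\bar x,\bar y)$, where $\psi$ is
a conjunction of relational atoms. An \emph{egd} is a sentence
$\phi(\bar x)\Rightarrow\psi(\bar x)$, where $\psi$ is a conjunction of
equations. A \emph{regular theory} $\ax$ is a finite set of tgds and egds. It
is \emph{cartesian} if, for each of its tgds with $\bar y$ nonempty, it
contains the \emph{uniqueness egd}
\[
\phi(\bar x)\wedge\psi(\bar x,\bar y)\wedge\psi(\bar x,\bar y')
\Rightarrow\bar y=\bar y'.
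\]
We write $\exists!$ for a tgd together with its uniqueness egd.
\end{definition}

This is the form into which cartesian theories are rewritten in~\cite{MSW}
before they are chased. Each dependency gives a morphism $h:\front\to\back$
between the finite instances presented by $\phi$ and by $\phi\wedge\psi$.

\begin{definition}
A \emph{trigger} in $I$ is a dependency with a morphism $f:\front\to I$. A
\emph{witness} for it is a morphism $g:\back\to I$ with $gh=f$, and the trigger
is \emph{active} if it has no witness. A \emph{model} is an instance with no
active triggers.

The \emph{parallel chase step} $I\to I'$ that \emph{fires} a set $\mathcal F$
of triggers adds fresh elements $\bar y$ and the facts $\psi$ for each tgd
trigger in $\mathcal F$, and takes the quotient by the equivalence relation
generated by the egd triggers in $\mathcal F$.
\end{definition}

The step is a pushout: to give a morphism $I'\to X$ is to give a morphism
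$p:I\to X$ and a witness for $pf$ for each $f\in\mathcal F$. A fresh element
is not merged with anything during the step that creates it.

\begin{definition}
A \emph{chase sequence} is a chain $I_0\to I_1\to\cdots$ of parallel chase
steps, with composites $\Ch(n,m):I_n\to I_m$. It is \emph{standard} if each
step fires at most one trigger, and \emph{breadth-first} if each step fires
exactly the active triggers. It is \emph{fair} if every trigger in every $I_n$
becomes inactive in some $I_m$. It \emph{terminates} if some $I_n$ is a model,
and the least such $n$ is then its \emph{length}.
\end{definition}

We allow empty steps, so that all sequences can be taken to be infinite. If
instead each step must fire an active trigger, as in~\cite{MSW}, then a
sequence that terminates in our sense cannot be continued past its length.

\begin{definition}
An instance \emph{under} $I_0$ is one equipped with a morphism from $I_0$, and
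morphisms under $I_0$ must commute with these. A model $M$ under $I_0$ is
\emph{weakly free} on $I_0$ if it has a morphism under $I_0$ to every model
under $I_0$, and \emph{free} if this morphism is always unique.
\end{definition}

We use three known facts; see~\cite[Sections~2.3 and~3.2]{MSW} and,
for~(F2), also~\cite{AR}.
\begin{itemize}
\item[(F1)] The colimit of a fair chase sequence is a model.
\item[(F2)] A morphism from a finite instance to the colimit of a chain
factors through some stage. Two morphisms from a finite instance to a stage
that agree in the colimit agree at some later stage.
\item[(F3)] For a cartesian theory, any stage of a chase sequence that is a
model is free on $I_0$. If such a theory has a finite weakly free model on
$I_0$, it has a finite free model on $I_0$.
\end{itemize}

\section{Free Models Inside Chase Sequences}\label{inside}

In this section we describe how a fair chase can fail to terminate, and we
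measure how soon the free model appears inside it.

\subsection{Running Example of a Chase}\label{running}

Take the cartesian theory $\forall x\,\exists!y.\,r(x,y)$. For $\ell\ge0$, let
$P_\ell$ be the instance with elements $0,\dots,\ell$ and facts
\[
r(0,0),\quad r(0,1),\quad r(1,2),\quad\dots,\quad r(\ell-1,\ell).
\]
Thus $P_\ell$ is a loop with a tail of length $\ell$. The bare loop $P_0$ is
the free model on each $P_\ell$. When $\ell\ge1$, the tgd asks only for a
successor of $\ell$, and the egd asks only that $0$ and $1$ be merged.

For any theory, let $\sT$ denote the step firing all active tgd triggers,
$\sE$ the step firing all active egd triggers, and $\sB$ the step firing both.
For $\ell\ge1$ we have
\begin{equation}\label{tail}
P_\ell\xrightarrow{\ \sT\ }P_{\ell+1},\qquad
P_\ell\xrightarrow{\ \sB\ }P_{\ell},\qquad
P_\ell\xrightarrow{\ \sE\ }P_{\ell-1}.
\end{equation}
In particular the breadth-first chase, although fair, never terminates. We
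will show that no cartesian theory behaves worse than~\eqref{tail} once the
free model has appeared.

\subsection{The Depth of a Free Model}

Let $\ax$ be a regular theory.

\begin{definition}
A chain of instances $X_0\to X_1\to\cdots$ is \emph{prompt} if every trigger in
each $X_j$ becomes inactive in $X_{j+1}$.
\end{definition}

The breadth-first chase is prompt, as is the constant chain on a model. The
next lemma is the usual argument for universality of the
chase~\cite{FKMP,DNR}.

\begin{lemma}\label{sim}
Let $(I_j)$ be a chase sequence and $(X_j)$ a prompt chain. Every morphism
$p_0:I_0\to X_0$ extends to morphisms $p_j:I_j\to X_j$ commuting with the two
chains.
\end{lemma}
\begin{proof}
Given $p_j$, let $p$ be its composite with $X_j\to X_{j+1}$. For each trigger
$f$ fired in $I_j\to I_{j+1}$, promptness supplies a witness for $pf$. The
pushout property gives $p_{j+1}$.
\end{proof}

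\begin{definition}
Let $M$ be a finite free model on $I_0$. Its \emph{depth} $d$ is the least $n$
such that some chase sequence from $I_0$ admits a morphism $M\to I_n$ under
$I_0$.
\end{definition}

\begin{lemma}\label{depth}
Let $M$ be a finite free model on $I_0$, and $(I_n)$ a chase sequence.
\begin{enumerate}
\item If the sequence is fair, there is a morphism $M\to I_a$ under $I_0$ for
some $a$. In particular $d$ is finite.
\item If $(X_j)$ is a prompt chain under $I_0$, there is a morphism
$M\to X_d$ under $I_0$. Every terminating chase sequence from $I_0$ has length
at least $d$.
\item Given a morphism $M\to I_a$ under $I_0$ and $n\ge a$, let $M_n$ be the
subinstance of $I_n$ induced on the image of $M$. Then $M\to M_n$ is an
isomorphism. Hence every trigger in $I_n$ whose elements lie in $M_n$ has a
witness in $M_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By (F1), $M$ maps under $I_0$ to the colimit. By (F2) this morphism factors
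through a stage, and the factorization is under $I_0$ at a later stage.

2. Apply Lemma~\ref{sim} to a sequence attaining $d$. For the second claim, a
stage that is a model receives a morphism from $M$ under $I_0$.

3. Lemma~\ref{sim}, applied to the constant chain on $M$, gives $I_n\to M$
under $I_0$. The composite $M\to I_n\to M$ is the identity by freeness. So
$M\to I_n$ is injective and reflects the relations.
\end{proof}

\section{Unsaturated Chases on Cartesian Theories}\label{cartesian}

In this section $\ax$ is cartesian, and we run the ordinary chase of $\ax$.

\subsection{Summary of New Results}

After the free model has appeared, $k$ passes over the egds merge into it all
elements of nesting depth at most $k$, even if tgds keep firing
(Lemma~\ref{absorb}). This gives completeness without~\eqref{sat}
(Theorem~\ref{main}). The running example shows that the resulting criterion
is exact for fixed schedules (Theorem~\ref{schedules}). The same lemma bounds
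the length of the chase in terms of $d$ (Theorem~\ref{four}).

\subsection{Ranks and Sweeps}

Fix a chase sequence $(I_n)$, and write $t^+=\max(t,0)$. The \emph{parents} of
a fresh element are the elements in the image of the trigger that creates it.

\begin{definition}
The \emph{rank} $\rk(x)$ of an element of a stage is defined as follows.
\begin{itemize}
\item The elements of $I_0$ have rank $0$.
\item An element of $I_{n+1}$ with preimages in $I_n$ has the least of their
ranks.
\item A fresh element of $I_{n+1}$ created by an active trigger has rank one
more than the largest rank of a parent, where $\max\varnothing=0$.
\item A fresh element of $I_{n+1}$ created by an inactive trigger has rank
$n+2$.
\end{itemize}
We write $\rk(I_n)$ for the largest rank in $I_n$.
\end{definition}

The last clause is needed only because~\cite{MSW} lets inactive triggers fire
alongside active ones. By induction $\rk(I_n)\le n+1$, so a fresh element
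always has larger rank than its parents.

\begin{definition}
An interval $[n,m]$ with $n\le m$ is a \emph{sweep} if every egd trigger in
$I_n$ is inactive in $I_m$.
\end{definition}

Any interval containing an $\sE$ step or a $\sB$ step is a sweep. A sweep need
not repair the violations that arise during it.

For the next two lemmas, fix a finite free model $M$ and a morphism $M\to I_a$
under $I_0$. For $n\ge a$ and a set $S$ of elements of $I_n$, let $W(S)$
consist of $S$ and the elements of all witnesses in $I_n$ for tgd triggers
whose elements lie in $S$. The \emph{height} $\hgt(x)$ of $x\in I_n$ is the
least $t$ with $x\in W^t(M_n)$.

\begin{lemma}\label{height}
Let $m\ge a$.
\begin{enumerate}
\item Let $x$ be fresh in $I_n$, where $n\le m$. If the images in $I_m$ of its
parents have height at most $t$, where $t\ge0$, then the image of $x$ has
height at most $t+1$.
\item Every $x\in I_m$ satisfies $\hgt(x)\le\rk(x)$.
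\item If $a\le n$ and $[n,m]$ is a sweep, then
$\hgt(\Ch(n,m)x)\le(\hgt(x)-1)^+$ for all $x\in I_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Morphisms carry witnesses to witnesses, which proves part~1.

For part~2, we show by induction on $n\le m$ that the image in $I_m$ of each
$x\in I_n$ has height at most $\rk(x)$. The image of $I_0$ lies in $M_m$. For
a fresh element use part~1, and for any other element use a preimage of least
rank.

For part~3, let $g$ be a witness in $I_n$ for a tgd trigger with elements in
$M_n$. By Lemma~\ref{depth}, the trigger also has a witness $g'$ in $M_n$. If
the tgd has no existential variables then $g=g'$. Otherwise $g$ and $g'$
together form a trigger of the uniqueness egd. In both cases
$\Ch(n,m)g=\Ch(n,m)g'$. Thus $\Ch(n,m)$ maps $W(M_n)$ into $M_m$. Since it
preserves witnesses, it maps $W^{t+1}(M_n)$ into $W^t(M_m)$ for all $t$.
\end{proof}

\begin{lemma}\label{absorb}
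Let $a\le s_0\le\dots\le s_k$, where each $[s_{j-1},s_j]$ is a sweep. Either
$I_{s_j}=M_{s_j}$ for some $j$, or every element of $I_{s_k}$ of rank at most
$k$ lies in $M_{s_k}$. In particular, if $\rk(I_{s_k})\le k$, the sequence
terminates with length at most $s_k$.
\end{lemma}
\begin{proof}
If $s_{j-1}=s_j$ for some $j$, then parts~2 and~3 of Lemma~\ref{height} force
all heights in $I_{s_j}$ to be $0$. So assume that the $s_j$ increase strictly,
and hence that $s_j\ge j$. It suffices to prove, by induction on $j$, that
\begin{equation}\label{inv}
\hgt(x)\le(\rk(x)-j)^+\qquad\text{for all }x\in I_{s_j}.
\end{equation}
The case $j=0$ is Lemma~\ref{height}(2). Let $j\ge1$. We prove the following by
induction on $n$, for $s_{j-1}\le n\le s_j$:
\begin{itemize}
\item[(i)] every $x\in I_n$ of rank less than $j$ lies in $M_n$;
\item[(ii)] every $x\in I_n$ satisfies
$\hgt(\Ch(n,s_j)x)\le(\rk(x)-j)^+$.
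\end{itemize}
For $n=s_{j-1}$, both follow from~\eqref{inv} for $j-1$, using
Lemma~\ref{height}(3) for~(ii).

Assume them for some $n<s_j$, and let $x\in I_{n+1}$. If $x$ is not fresh,
apply them to a preimage of least rank. If $x$ is fresh, we claim that
$\rk(x)\ge j+1$. Indeed, if its trigger was inactive, then
$\rk(x)=n+2\ge s_{j-1}+2\ge j+1$. If its trigger was active, then some parent
lies outside $M_n$ by Lemma~\ref{depth}(3), and that parent has rank at least
$j$ by~(i).

So (i) is vacuous for $x$. Its parents have rank at most $\rk(x)-1$, so
by~(ii) their images in $I_{s_j}$ have height at most $\rk(x)-1-j$, which is
nonnegative. Lemma~\ref{height}(1) now gives~(ii) for $x$. Finally, (ii) for
$n=s_j$ is~\eqref{inv}.
\end{proof}

\begin{theorem}\label{main}
Let $\ax$ be a cartesian theory with a finite weakly free model on $I_0$. Let
$(I_n)$ be a fair chase sequence, standard or parallel, with the following
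property:
\begin{itemize}
\item[\textup{(Sw)}] for each $n$ there are $k\ge0$ and
$n\le s_0\le\dots\le s_k$ such that every $[s_{j-1},s_j]$ is a sweep and
$\rk(I_{s_k})\le k$.
\end{itemize}
Then the sequence terminates, and its result is the free model on $I_0$.
\end{theorem}
\begin{proof}
By (F3) there is a finite free model $M$, and by Lemma~\ref{depth}(1) it maps
under $I_0$ to some $I_a$. Apply (Sw) with $n=a$, and then Lemma~\ref{absorb}.
The result is free by (F3).
\end{proof}

Condition~\eqref{sat} implies (Sw): if $I_m$ satisfies the egds then $[m,m]$ is
a sweep, and we may take $k=\rk(I_m)$ and $s_0=\dots=s_k=m$. So
Theorem~\ref{main} contains the theorem of~\cite{MSW}. Of course, the final
instance of a terminating chase satisfies the egds. The advantage of (Sw) is
that it can be guaranteed in advance by counting, without ever waiting for
that to happen. For example, in a fair standard chase it suffices to postpone
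the creation of elements of rank $j$ until $2j$ consecutive sweeps have been
completed.

\subsection{Complete Schedules}

\begin{definition}
A \emph{schedule} is an infinite word over $\{\sT,\sE,\sB\}$. It determines a
chase sequence for every theory and input. It is \emph{complete} if this
sequence terminates whenever the theory is cartesian and has a finite free
model on the input. We call $\sT$ and $\sB$ the \emph{tgd letters}.
\end{definition}

The lower bounds in Theorems~\ref{schedules} and~\ref{four} use one cartesian
theory $\ax_*$, which adds a timer to the running example. It has sorts $s,t$
and, for $x,y:s$ and $z,z':t$, the axioms
\[
\forall x\,\exists!y.\,r(x,y),\qquad
\mathsf{on}(z)\wedge\mathsf{next}(z,z')\Rightarrow\mathsf{on}(z'),\qquad
\mathsf{on}(z)\wedge\mathsf{last}(z,x)\Rightarrow r(x,x).
\]
We regard $P_\ell$ as an input with no elements of sort $t$. For $L\ge1$ and
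$H\ge0$, define another input $Q_{L,H}$. Its sort $s$ is the disjoint union of
$P_H$ and one element $\mathsf{a}$ with no $r$-facts. Its sort $t$ is
$\{1,\dots,L\}$. Its other facts are $\mathsf{on}(1)$, $\mathsf{next}(j,j+1)$
for $j<L$, and $\mathsf{last}(L,x)$ for every $x$ of sort $s$.

\begin{lemma}\label{timer}
\leavevmode
\begin{enumerate}
\item $Q_{L,H}$ has a terminating chase sequence of length at most $L+1$, and
hence a finite free model.
\item Consider any sequence of steps $\sT,\sE,\sB$ from $Q_{L,H}$. Before the
$L$th tgd letter, no model is reached, and the copy of $P_H$ evolves
by~\eqref{tail}. Immediately after that letter, the $r$-component of
$\mathsf{a}$ is $P_L$, and from then on it evolves by~\eqref{tail}.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Derive $\mathsf{on}(L)$ in $L-1$ steps, and put a loop on every element of
sort $s$ in one more. An $\sE$ step now collapses $P_H$ to a point, leaving a
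model. It is free by (F3).

2. The egd merges only successors of a common element, so the two
$r$-components never meet. After $j<L$ tgd letters, $\mathsf{on}$ holds exactly
on $1,\dots,j+1$, the third axiom has not fired, and the component of
$\mathsf{a}$ is a path with $j$ edges whose end has no successor. The $L$th
tgd letter extends this path and adds the loop at $\mathsf{a}$. After it, the
last two axioms never have an active trigger again.
\end{proof}

\begin{theorem}\label{schedules}
Let $\#_{\sT}(m)$ and $\#_{\sE}(m)$ count the letters $\sT$ and $\sE$ among
the first $m$ letters of a schedule. The schedule is complete if and only if
it has infinitely many tgd letters and
\[
\sup_m\,\bigl(\#_{\sE}(m)-\#_{\sT}(m)\bigr)=\infty .
\]
\end{theorem}
\begin{proof}
Suppose both conditions hold. Then there are infinitely many letters $\sE$ as
well as tgd letters, so the chase sequence is fair. Only active triggers fire,
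so $\rk(I_m)\le\#_{\sT}(m)+\#_{\sB}(m)$, where $\#_{\sB}$ counts the letters
$\sB$. Given $n$, choose $m$ with $\#_{\sE}(m)-\#_{\sT}(m)>n$. The number $k$
of steps $\sE$ or $\sB$ between $I_n$ and $I_m$ satisfies
\[
k\ \ge\ \#_{\sE}(m)+\#_{\sB}(m)-n\ >\ \rk(I_m).
\]
Cut $[n,m]$ into $k$ intervals, each containing one such step. This
verifies (Sw), and Theorem~\ref{main} applies.

Conversely, a schedule with fewer than $L$ tgd letters does not terminate on
$Q_{L,0}$, by Lemma~\ref{timer}. If $\#_{\sE}(m)-\#_{\sT}(m)<\ell$ for all
$m\ge0$, it does not terminate on $P_\ell$, by~\eqref{tail}.
\end{proof}

\begin{example}
\textbf{Two egd steps per tgd step suffice, and one does not.} The schedule
$(\sT\sE\sE)^\omega$ is complete, while $(\sT\sE)^\omega$ and $\sB^\omega$ are
not. Inserting infinitely many letters $\sE$ into $\sB^\omega$ makes it
complete, however sparsely they are placed.
\end{example}

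\subsection{An Alternating Parallel Chase Algorithm}

\begin{algo}[Alternating chase]\label{alt}
Starting from $I_0$, perform the steps $\sB,\sE,\sB,\sE,\dots$ until the
current instance is a model, and return it.
\end{algo}

Write $\opt$ for the least length of a terminating chase sequence on a given
theory and input. The minimum is over all parallel chase sequences, which may
choose their triggers individually.

\begin{definition}
A \emph{blind strategy} deterministically chooses the next step from
$\{\sT,\sE,\sB\}$, knowing only, for each instance so far, whether it has an
active tgd trigger and whether it has an active egd trigger.
\end{definition}

Every schedule is a blind strategy, and so is the saturating algorithm.

\begin{theorem}\label{four}
\leavevmode
\begin{enumerate}
\item Let a cartesian theory have a finite free model of depth $d$ on $I_0$.
Then Algorithm~\ref{alt} returns it after at most $(4d-2)^+\le4\,\opt$ steps.
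\item Let $c,c'\ge0$. If a blind strategy terminates within $c\cdot\opt+c'$
steps on all inputs $Q_{L,H}$ for $\ax_*$, then $c\ge4$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. If $d=0$ then $M_0$ contains the image of $I_0$, so $I_0$ is already a
model. Let $d\ge1$. The chain $I_0\to I_1\to I_3\to I_5\to\cdots$ is prompt,
since each of its arrows includes a $\sB$ step. By Lemma~\ref{depth}(2) there
is a morphism $M\to I_{2d-1}$ under $I_0$. Each of the next $2d-1$ steps is a
sweep. The first $4d-2$ steps contain $2d-1$ tgd letters, so
$\rk(I_{4d-2})\le2d-1$. Lemma~\ref{absorb} bounds the length by $4d-2$, and
$d\le\opt$ by Lemma~\ref{depth}(2).

2. Let $w$ be the word that the strategy plays when it is always told that
both kinds of trigger are active. Let $N(L)$ be the length of the shortest
prefix of $w$ that contains the $L$th tgd letter and $L$ letters $\sE$ after
it. Put $N(L)=\infty$ if there is no such prefix.

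Run the strategy on $Q_{L,H}$. We claim that $I_n$ has active triggers of both
kinds for all $n<\min(N(L),H)$. By induction, the first $n$ steps follow $w$.
If they contain fewer than $L$ tgd letters, then by Lemma~\ref{timer} one
component is $P_\ell$ with $\ell\ge H-n\ge1$. Otherwise fewer than $L$ letters
$\sE$ have followed the $L$th tgd letter, so the component of $\mathsf{a}$ is
$P_\ell$ with $\ell\ge1$. This proves the claim. Since $\opt\le L+1$ and $H$
is arbitrary, we obtain
\begin{equation}\label{NL}
N(L)\le c(L+1)+c'.
\end{equation}

Let $g(L)$ count the letters $\sE$ before the $L$th tgd letter of $w$, and let
$\gamma=\limsup_L g(L)/L$. As $N(L)\ge g(L)+2L$, we have $0\le\gamma\le c-2$.
The prefix of length $N(L)$ contains exactly $g(L)+L$ letters $\sE$. So the
first tgd letter after it is the $L'$th, where $L'=N(L)-g(L)-L+1>L$, and
by~\eqref{NL},
\[
\frac{g(L')}{L'}\ \ge\ \frac{g(L)+L}{(c-1)L-g(L)+c+c'+1}.
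\]
Let $L\to\infty$ along a sequence with $g(L)/L\to\gamma$. Then
$\gamma\ge(\gamma+1)/(c-1-\gamma)$, where the denominator is at least $1$.
Hence $\gamma>0$ and $c\ge2+\gamma+1/\gamma\ge4$.
\end{proof}

\begin{example}\label{slow}
\textbf{The length of the saturating algorithm is not bounded by any function
of $\opt$.} For this strategy $w=\sT\sE\sE\sE\cdots$, so $N(2)=\infty$. By the
claim in the proof, it takes at least $H$ steps on $Q_{2,H}$. There
$\opt\le3$, so Algorithm~\ref{alt} takes at most $10$ steps.
\end{example}

\subsection{Left Kan Extensions in a Bounded Number of Steps}

Let $F:C\to D$ be a functor between finitely presented categories, given by a
path for each generator of $C$. We recall the \emph{cograph theory} of
$F$ from~\cite[Section~2]{MSW}. Its sorts are the objects of $C$ and $D$. It
has a binary relation for each generator of $C$ or $D$, and a relation
$\alpha_c$ from $c$ to $Fc$ for each object $c$ of $C$. Its axioms make these
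relations total and functional. It also has an egd for each defining equation
of $C$ or $D$, and for each equation $Ff\circ\alpha_c=\alpha_{c'}\circ f$ with
$f:c\to c'$ a generator. The egd says that the two paths, followed from a
common element, have equal endpoints.

A functor $I:C\to\mathsf{Set}$ is an input whose $D$-sorts are empty. The free
model on it consists of $I$, the left Kan extension $\Sigma_FI$, and the unit
as $\alpha$~\cite[Section~2.5]{MSW}.

\begin{corollary}\label{kan}
\leavevmode
\begin{enumerate}
\item Suppose $D$ has finitely many morphisms. There is a constant, depending
only on the presentations of $C$, $D$ and $F$, that bounds the number of steps
Algorithm~\ref{alt} takes to compute $\Sigma_FI$ for every finite $I$.
\item For one such presentation, with $D$ a group of order two, the saturating
algorithm takes at least $\ell$ steps on an input with $2\ell+2$ elements, for
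every $\ell\ge1$.
\end{enumerate}
\end{corollary}
\begin{proof}
1. By Theorem~\ref{four}, it suffices to bound the depth. For an object $e$ of
$D$, let $Y_e$ be the model with empty $C$-part and $D$-part $D(e,-)$. By the
Yoneda lemma it is free on a single element of sort $e$. Let $\delta$ bound the
depths of these finite models, and let every morphism of $D$ be represented by
a path of length at most $\lambda$.

Run the breadth-first chase from $I$. For $x\in Ic$, choose $y_x\in I_1$ with
$\alpha_c(x,y_x)$. Lemma~\ref{depth}(2) gives $g_x:Y_{Fc}\to I_{1+\delta}$
sending $\id$ to the image of $y_x$. Let $f:c\to c'$ be a generator and
$x'=If(x)$. The egd for $f$ merges $g_x(Ff)$ with $g_{x'}(\id)$ in
$I_{2+\delta}$. So the two morphisms
\[
k\mapsto g_x(k\circ Ff),\qquad k\mapsto g_{x'}(k)
\]
from $Y_{Fc'}$ then agree at $\id$. By the functionality egds, after $j$
further steps they agree at every $k$ represented by a path of length at most
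$j$.

Now $\Sigma_FI$ is the quotient of the set of pairs $(x,k)$, with $x\in Ic$ and
$k$ a morphism out of $Fc$, by the identifications
$(x,k\circ Ff)\sim(If(x),k)$. Hence $(x,k)\mapsto g_x(k)$, together with the
chase morphism on the $C$-part, defines a morphism under $I$ from the free
model to $I_{2+\delta+\lambda}$. Thus $d\le2+\delta+\lambda$.

2. Let $C$ be free on two arrows $\mathsf{src},\mathsf{tgt}:A\to V$. Let $D$ be
the monoid $\langle f,g\mid gg=\id,\ f=gg\rangle$. Let $F$ send $\mathsf{src}$
to the empty path and $\mathsf{tgt}$ to $f$. The input is the directed graph
$P_\ell$, which has $\ell+1$ vertices and $\ell+1$ edges.

The first tgd step and egd loop leave one element of the $D$-sort for each
vertex, with no $f$-facts or $g$-facts. The second tgd step gives each of these
a fresh $f$-successor and a fresh $g$-successor. In the next egd step, the
equation for $\mathsf{tgt}$ turns the $f$-facts into a copy of $P_\ell$.

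During the rest of this loop, the $g$-successors are merged only with each
other. There is therefore no $g$-path of length two, and the equations of $D$
have no triggers. The equation for $\mathsf{tgt}$ now merges only
$f$-successors of a common element, as functionality does. So the $f$-facts
evolve by~\eqref{tail}, and the loop needs at least $\ell$ more steps.
\end{proof}

\section{Chases on Regular Theories}\label{reg}

In this section $\ax$ is any regular theory on $\sigma$. A free model need not
exist. Even when a finite one does, choosing the order of the steps is no
longer enough.

\begin{example}\label{nochase}
\textbf{A theory equivalent to a cartesian one can have a finite free model and
no terminating chase sequence.} The theory
\[
\forall x\,\exists y.\,r(x,y),\qquad
r(x,y)\wedge r(x,y')\wedge r(y,z)\wedge r(y',z')\Rightarrow y=y'
\]
has the same models as the running example, so $P_0$ is its free model on
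$P_1$. But every stage of every chase sequence from $P_1$ has an element with
no successor. Indeed, the egd cannot merge such an element, so after one step
it either still has no successor or has a fresh one, which has none.
\end{example}

We therefore chase a larger theory, which lets us recognize the free model
inside a stage.

\subsection{The Doubled Theory}

\begin{definition}
Extend $\sigma$ by a primed copy of each sort and relation symbol, and by
relations $u_s,v_s$ of arity $s,s'$ for each sort $s$. We omit their
subscripts. The \emph{doubled theory} $\dax$ consists of:
\begin{itemize}
\item[(D1)] the axioms of $\ax$;
\item[(D2)] their primed copies;
\item[(D3)] $\forall x{:}s\ \exists!y{:}s'.\ w(x,y)$, for each sort $s$ and
each $w\in\{u,v\}$;
\item[(D4)] $r(x_1,\dots,x_k)\wedge\bigwedge_i w(x_i,y_i)\Rightarrow
r'(y_1,\dots,y_k)$, for each relation symbol $r$ of $\sigma$ and each
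$w\in\{u,v\}$.
\end{itemize}
The \emph{doubled input} $J_0$ consists of $I_0$, a primed copy of $I_0$, and
the facts $u(x,x')$ and $v(x,x')$ for $x\in I_0$.
\end{definition}

A model of $\dax$ is a parallel pair of morphisms between two models of $\ax$.
The translation has linear size.

Fix a $\dax$-chase sequence $(J_n)$ from $J_0$. Write $I_n$ and $K_n$ for the
unprimed and primed parts of $J_n$, both viewed as $\sigma$-instances. Only
(D1) changes the unprimed part, and (D1) mentions nothing else. So $(I_n)$ is
an $\ax$-chase sequence, and $\Ch(n,m)$ will denote its composites.

\begin{definition}
An element $x\in I_n$ is \emph{marked} if $u(x,y)$ and $v(x,y)$ hold in $J_n$
for some $y$. For $n\le m$, let $N_{n,m}$ be the subinstance of $I_m$ induced
on the images of the marked elements of $I_n$.
\end{definition}

Images of marked elements are marked, and all elements of $I_0$ are marked.
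Thus $N_{n,m}$ is an instance under $I_0$. The next lemma says that the image
of a marked element does not depend on any choice of witnesses.

\begin{lemma}\label{marks}
Let $(X_j)$ be a prompt chain for $\ax$. For $j\le n$, let
$p_j,q_j:I_j\to X_j$ be two families of morphisms commuting with the chains,
with $p_0=q_0$. Then $p_n$ and $q_n$ agree on the marked elements of $I_n$.

In particular, two morphisms from $I_n$ to a model that agree on the image of
$I_0$ agree on all marked elements.
\end{lemma}
\begin{proof}
Let $Z_j$ be the instance with unprimed part $I_j$ and primed part $X_j$, in
which $u$ and $v$ are the graphs of $p_j$ and $q_j$. The $Z_j$ form a chain,
and each satisfies (D3) and (D4). We construct morphisms $z_j:J_j\to Z_j$ that
are the identity on $I_j$.

Let $z_0(x')=p_0(x)=q_0(x)$. Given $z_j$, we need a witness in $Z_{j+1}$ for
the image of each trigger fired in $J_j\to J_{j+1}$. For (D1), take the
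witness in $I_{j+1}$ produced by the step itself. For (D2), use promptness. For
(D3) and (D4), use that $Z_{j+1}$ satisfies them. The pushout property gives
$z_{j+1}$, and our choice for (D1) makes it the identity on $I_{j+1}$.

If $u(x,y)$ and $v(x,y)$ hold in $J_n$, then $p_n(x)=z_n(y)=q_n(x)$. For the
last claim, use a constant chain and precompose the two morphisms with
$\Ch(j,n)$.
\end{proof}

To bound the number of steps we need a companion to the depth, which measures
the cost of proving uniqueness.

\begin{definition}
Let $M$ be a finite free model on $I_0$, and let $M+_{I_0}M$ be the pushout of
$I_0\to M$ with itself. The \emph{uniqueness depth} $d'$ is the least number of
steps after which some $\ax$-chase sequence from $M+_{I_0}M$ makes the two
morphisms from $M$ equal.
\end{definition}

This number is finite. In the colimit of a fair sequence the two morphisms
agree, by (F1) and freeness, so they agree at some stage by (F2).

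\subsection{The Algorithm}

\begin{algo}[Doubled chase]\label{dbl}
Run a $\dax$-chase sequence from $J_0$. At each stage $m=0,1,\dots$, test
whether $N_{n,m}$ is a model of $\ax$ for some $n\le m$. At the first success,
with $N=N_{n,m}$:
\begin{enumerate}
\item construct $\rho:I_m\to N$ under $I_0$ as in Lemma~\ref{sim}, by replaying
the steps and choosing any witness in $N$ for each fired trigger;
\item return the subinstance induced on $\rho(N)$, with its morphism from
$I_0$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{regular}
Let $\ax$ be any regular theory, and $I_0$ an input.
\begin{enumerate}
\item If Algorithm~\ref{dbl} stops, it returns a finite free model of $\ax$ on
$I_0$.
\item If $\ax$ has a finite free model on $I_0$ and the sequence $(J_n)$ is
fair, the algorithm stops.
\item If $\ax$ has a finite free model on $I_0$, the breadth-first sequence
stops by stage $2d+d'+2$, and no sequence stops before stage $\max(d,d')$.
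\item For fixed $\ax$, the test at stage $m$ and the construction of the output
take time polynomial in the total size of $J_0,\dots,J_m$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $e:N\to N$ be the restriction of $\rho$; it fixes the image of $I_0$.
The morphisms $\rho$ and $e\rho$ from $I_m$ to the model $N$ agree on the image
of $I_0$. All elements of $N$ are marked, so Lemma~\ref{marks} gives $e=ee$.
The output $M$ is therefore the subinstance of fixed points of $e$, and it
contains the image of $I_0$. It is a model: a trigger in $M$ has a witness $g$
in $N$, and $eg$ is a witness in $M$.

Let $X$ be a model under $I_0$. Lemma~\ref{sim} gives $I_m\to X$ under $I_0$,
which we restrict to $M$. If $p,q:M\to X$ are both under $I_0$, then $pe\rho$
and $qe\rho$ agree on marked elements by Lemma~\ref{marks}. Since $e\rho$ is
the identity on $M$, we get $p=q$.

2. Let $M$ be the finite free model, with $\eta:I_0\to M$. Each $J_n$ has
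finitely many triggers, so by fairness they are all inactive in some
$J_{\nu(n)}$ with $\nu(n)>n$. For every $n$, the chain
$J_n\to J_{\nu(n)}\to J_{\nu^2(n)}\to\cdots$ is prompt for $\dax$, and its
unprimed and primed parts are prompt for $\ax$. Put
\[
a=\nu^d(0),\qquad n=\nu^{d'+2}(a),\qquad m=\nu^n(a).
\]
Note that $a\le n\le m$. Lemma~\ref{depth}(2) gives $i:M\to I_a$ under $I_0$.
We show that $N_{n,m}=M_m$, which is a model by Lemma~\ref{depth}(3).

First we show that $M_n$ is marked. By (D3), for each $x\in M$ we can choose a
$u$-successor $U(x)$ and a $v$-successor $V(x)$ of the image of $i(x)$ in
$J_{\nu(a)}$. When $x$ is in the image of $\eta$, we pick one $b$ with
$\eta(b)=x$ and choose the image of $b'$ for both. By (D4), $U$ and $V$ become
morphisms $M\to K_{\nu^2(a)}$. As $U\eta=V\eta$, they induce a morphism
$M+_{I_0}M\to K_{\nu^2(a)}$. Apply Lemma~\ref{sim} to a chase sequence
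attaining $d'$. It shows that $U$ and $V$ become equal in $K_n$. So every
element of $M_n$ is marked, and $M_m\subseteq N_{n,m}$.

For the other inclusion, use Lemma~\ref{sim} to choose compatible morphisms
$\rho_j:I_j\to M$ with $\rho_0=\eta$. Take the prompt chain
$X_j=I_{\nu^j(a)}$. Since $\nu^j(a)\ge j$, we can define
\[
p_j=\Ch(j,\nu^j(a)),\qquad q_j=\Ch(a,\nu^j(a))\circ i\circ\rho_j .
\]
Both families commute with the chains, and $p_0=\Ch(0,a)=i\eta=q_0$. By
Lemma~\ref{marks}, a marked $x\in I_n$ satisfies
$\Ch(n,m)x=q_n(x)\in M_m$. Thus $N_{n,m}\subseteq M_m$.

3. For the breadth-first sequence we may take $\nu(n)=n+1$ above. Then $a=d$,
$n=d+d'+2$ and $m=2d+d'+2$.

Suppose any sequence stops at stage $m$. By part~1, its output
$M\subseteq I_m$ is free, so $m\ge d$. Let $(X_j)$ be the breadth-first chase
of $M+_{I_0}M$. Define $p_j$ and $q_j$ by composing
$e\rho\,\Ch(j,m):I_j\to M$ with the two morphisms $M\to X_j$. Then $p_0=q_0$.
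The elements of $M$ are marked and fixed by $e\rho$, so Lemma~\ref{marks} shows
that the two morphisms $M\to X_m$ agree. Hence $m\ge d'$.

4. The test evaluates a fixed set of first-order sentences on $m+1$
subinstances of $I_m$. To construct $\rho$, we search once for each fired
trigger for a morphism to $N$ from one of the fixed instances $\back$. Since
$N$ is a model, every search succeeds and no choice is revised.
\end{proof}

By part~3, if some order of steps makes Algorithm~\ref{dbl} stop at stage $m$,
then the breadth-first order makes it stop by stage $3m+2$.

\subsection{Comparison to Previous Work}

Theorem~\ref{regular} assumes neither that the theory is cartesian nor
anything about the egds beyond fairness. In exchange, the chase is stopped by a
test, and Example~\ref{nochase} shows that some departure from the ordinary
chase of $\ax$ is unavoidable.

The categorical core chase of~\cite[Appendix]{MSW} also reaches a finite free
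model of a regular theory when there is one, so computability as such is not
new. Algorithm~\ref{dbl} differs from it in two ways. It searches only for
morphisms out of the fronts and backs of dependencies, and never for
endomorphisms of a whole instance. It also stops only if the model is free,
whereas the core chase stops on any finite weakly free model. The second
difference is the reason that $d'$ appears in our bound.

\begin{example}
\textbf{The cost of recognizing a free model has no computable bound in terms
of the theory, the input and $d$.} Fix a finitely presented monoid with
undecidable word problem~\cite{Post}, and two words $w,w'$. Take the cartesian
theory of right actions of the monoid, with a binary relation for each
generator $g$, and add
\begin{gather*}
\exists x.\ \mathsf{p}(x)\wedge\mathsf{q}(x,x,x)\wedge
\textstyle\bigwedge_g g(x,x),\qquad
\mathsf{p}(x)\wedge\mathsf{p}(y)\Rightarrow\exists z.\,\mathsf{q}(x,y,z),\\
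\mathsf{q}(x,y,z)\wedge(zw=zw')\Rightarrow x=y,
\end{gather*}
where $zw=zw'$ abbreviates two paths from $z$ with a common endpoint. On the
empty input, the one-element instance $O$ with all facts is weakly free, and it
appears after one step. A free model would be a retract of $O$, and hence $O$
itself.

If $w=w'$ in the monoid, every model has exactly one element in $\mathsf{p}$,
so $O$ is free with $d=1$. Otherwise, take the action of the monoid on itself
with two fixed points $a,b$ adjoined, and put
\[
\mathsf{p}=\{a,b\},\qquad
\mathsf{q}=\{(a,a,a),(b,b,b),(a,b,1),(b,a,1)\}.
\]
This model receives two morphisms from $O$, so there is no free model. A
computable bound of the stated kind, for any procedure that stops exactly when
a finite free model exists, would therefore decide the word problem.
\end{example}

\section{Conclusion: Completeness and the Cost of Merging}\label{conclusion}

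For cartesian theories, completeness requires only that merging outpace the
creation of elements, and alternating between the two comes within a factor
$4$ of the best possible number of parallel steps. For arbitrary regular
theories, a fair chase of the doubled theory exposes the finite free model
whenever there is one.

These results have limits. Our bounds count parallel steps rather than total
work. An unsaturated instance can be larger than a saturated one, and we make
no claim about the running time of implementations. The optimality of the
factor $4$ is proved only among blind strategies. Finally,
Theorem~\ref{regular} concerns free models, and it does not replace the core
chase when only a finite weakly free model exists.

\end{document}
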